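\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{proof}
\usepackage{hyperref}

\newcommand{\FO}{\mathbf{FO}^{\mu}}
\newcommand{\FF}{\mathbf{F}^{\mu}}
\newcommand{\SO}{\mathbf{SO}^{\mu}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\pk}[1]{\langle #1\rangle}
\newcommand{\To}{\Rightarrow}
\newcommand{\may}{\sqsupseteq}
\newcommand{\Main}{\mathsf{Main}}
\newcommand{\cnew}{\mathsf{new}}
\newcommand{\cseal}{\mathsf{seal}}
\newcommand{\copen}{\mathsf{open}}
\newcommand{\Seal}{\mathsf{Seal}}
\newcommand{\Open}{\mathsf{Open}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Arg}{\mathsf{Arg}}
\newcommand{\cup@}{}
\newcommand{\coup}{\mathsf{up}}
\newcommand{\codn}{\mathsf{dn}}
\newcommand{\Rep}{\mathrm{Rep}}
\newcommand{\prof}{\mathrm{prof}}
\newcommand{\sD}{\mathrm{D}}
\newcommand{\sS}{\mathrm{S}}
\newcommand{\sZ}{\mathrm{Z}}

\begin{document}
\title{System F Is Conservative over First-Order Corecursion for Horn Clause Queries}
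\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
When Horn formulas are read as types, a non-terminating resolution yields an infinite proof term, or dictionary, which a compiler has to represent by a finite recursive program. We show that System F polymorphism does not enlarge the set of queries for which this can be done. For every finite Horn program, with its clauses as the only operations on dictionaries, a ground query has a productive proof term in System F with unrestricted recursion if and only if it has one whose types are first-order formulas. Hence, for non-overlapping programs without existential variables, every dictionary definable in this Turing-complete language is generated by a simply typed recursion scheme and has a decidable monadic second-order theory. As an application, we give a two-clause program whose dictionary is not definable in System F with recursion. In contrast, adding quantification over unary predicates, as available in System $\mathrm{F}_\omega$, makes the dictionary of every computable derivation definable.
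\end{abstract}

\section{Introduction}
\label{intro}

Resolution for Horn formulas can be read as the construction of a typed proof term. In the formulation of Fu and Komendantskaya~\cite{FK15}, each clause is the type of a constant, and a derivation builds an inhabitant of the query from these constants. The main application is type class inference~\cite{WB89}, where the clauses are instance declarations and the inhabitant, called a \emph{dictionary}, becomes part of the compiled program. If the derivation is infinite then so is the dictionary, and the compiler needs a finite well-typed program that unfolds to it. We call such a program \emph{evidence}. Its construction is the problem posed at the end of~\cite{FK15}, together with the suggestion to pass from Horn formulas to implicational formulas.

\begin{example}\label{ex:bush}
The problem is illustrated in~\cite{FK15} by the query $\mathrm{Eq}(\mathrm{Bush}(\mathrm{Char}))$ for the program
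\[
\kappa_1:\forall x.\,\mathrm{Eq}(x)\To\mathrm{Eq}(\mathrm{Bush}(\mathrm{Bush}(x)))\To\mathrm{Eq}(\mathrm{Bush}(x)),
\qquad \kappa_2:\mathrm{Eq}(\mathrm{Char}).
\]
The derivation contains infinitely many different atoms. Nevertheless $G\,\kappa_2$ is evidence for it, where $G:\forall x.\,\mathrm{Eq}(x)\To\mathrm{Eq}(\mathrm{Bush}(x))$ is defined by $G\,a=\kappa_1\,a\,(G\,(G\,a))$; see~\cite{FKSP16,FKH16}.
\end{example}

Progress on the problem has come from allowing richer types for the recursive definitions. Cycle detection uses atoms~\cite{LP05}, and corecursive resolution uses Horn formulas~\cite{FKSP16,FKH16}. Coinductive uniform proofs and their extension with cut use hereditary Harrop formulas~\cite{BKL19,KRB20}. Fu~\cite{Fu17} also quantifies over term contexts, and observes that his proof terms erase to simply typed ones, so that their productivity is decidable. None of these calculi quantifies over formulas.

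The traditional target of dictionary translation, System F with general recursion, does quantify over formulas. It is also Turing-complete, and so can run the resolution algorithm itself. One might expect it to supply evidence for many more queries than a first-order calculus does. Our main result, Theorem~\ref{thm:main}, says that it supplies evidence for exactly the same queries:
\begin{quote}
\emph{A ground query to a finite Horn program has productive evidence in System F with unrestricted recursion if and only if it has productive evidence with first-order types.}
\end{quote}
Here \emph{productive} means that the evidence unfolds to a tree with no undefined part; no syntactic guardedness condition is imposed on either side. As in~\cite{FK15}, first-order terms are finite, and the clause constants are the only operations on dictionaries.

Call a program \emph{deterministic} if it is non-overlapping and has no existential variables, which are the usual conditions on instance declarations. A query then has at most one dictionary, so the two pieces of evidence unfold to the same tree. Thus a dictionary of a deterministic program that can be written in System F is generated by a higher-order recursion scheme, and its monadic second-order (MSO) theory is decidable. The theorem also lets us prove that some dictionaries cannot be written in System F at all.

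\begin{example}\label{ex:two}
Consider the following two deterministic programs.
\[
\begin{array}{lll}
\Phi_1:\quad&\kappa_1:\forall x\,y.\,\sD(x,\sS y)\To\sD(\sS x,y)\qquad&\kappa_2:\forall y.\,\sD(\sS y,0)\To\sD(0,y)\\[2pt]
\Phi_2:&\kappa_1:\forall x\,y.\,\sD(x,\sS y)\To\sD(\sS x,y)&\kappa_2:\forall x\,y.\,\sD(\sS y,\sZ\sZ x)\To\sD(\sZ x,y)
\end{array}
\]
The query $\sD(0,0)$ to $\Phi_1$ and the query $\sD(\sZ 0,\sZ 1)$ to $\Phi_2$ have the same dictionary, the infinite word $\kappa_2\,\kappa_1\,\kappa_2\,\kappa_1^2\,\kappa_2\,\kappa_1^3\cdots$. The program $\Phi_1$ is a known non-looping example, which is typed in~\cite[Example 28]{Fu17} by quantifying over contexts. We shall see that its query has productive first-order evidence, whereas the query to $\Phi_2$ has no productive evidence in System F with recursion.
\end{example}

For finite proofs, conservativity follows from normalisation. That argument is not available here, because the normal form is the infinite dictionary itself. During its computation, polymorphic recursion may create types of unbounded order. We therefore transform the finite program, in three steps.

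After fixing the type systems in Section~\ref{sec:systems}, we replace instantiation of propositional variables by run-time \emph{sealing} in Section~\ref{sec:seal}. This is a known way of implementing polymorphism~\cite{Mor73,MA08}. Section~\ref{sec:replay} contains the central step, which removes the seals. A sealed value is thrown away, and when it is needed it is recovered by a nondeterministic \emph{replay} of the computation that follows the creation of the seal. Replay has been used to implement control operators in languages with state and exceptions~\cite{KSS18}, and our use of an answer atom recalls Friedman's translation~\cite{Fri78}. The difficulty here is to carry out arbitrarily nested replays without state and with finitely many first-order types. In Section~\ref{sec:select} we remove the nondeterminism, by adapting to our types the methods of higher-order model checking~\cite{KO09,CS12,Had13}.

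In Section~\ref{sec:dict} we prove the claim about $\Phi_2$. We also show that predicate quantifiers are enough for every computable derivation; this last result is an application of the known encoding of typed equality~\cite{Wei00,BS02,CH02}. Section~\ref{sec:concl} concludes.

\section{Type Systems for Corecursive Evidence}
\label{sec:systems}

We fix a finite signature with at least one term constant and with predicates $P_1,\dots,P_p$. Underlined symbols denote lists.

\begin{definition}[Syntax]
\[
\begin{array}{lrcl}
\text{Term}&t&::=&x\mid f(t_1,\dots,t_n)\\
\text{Atom}&A,B,R&::=&P_j(t_1,\dots,t_n)\\
\text{Base formula}\quad&H&::=&B\mid X\\
\text{Formula}&\varphi,\psi,\sigma,\tau&::=&H\mid\varphi\To\psi\mid\forall x.\varphi\mid\forall X.\varphi\\
\text{Proof term}&e&::=&a\mid\kappa\mid G\mid\lambda a.e\mid e\,e'
\end{array}
\]
Here $X$ is a propositional variable and $G$ is a \emph{name}. A \emph{program} $\Phi$ is a finite set of closed clauses $\kappa:\forall\ul x.\,B_1\To\dots\To B_n\To B$. The number $n$ is the \emph{arity} of $\kappa$. A \emph{query} $A$ is a ground atom.
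\end{definition}

We write $\xi$ for a variable of either kind. Every formula has the form
\[
\forall\ul\xi_1.\,\sigma_1\To\dots\forall\ul\xi_k.\,\sigma_k\To\forall\ul\xi_{k+1}.\,H .
\]
We call $k$ its \emph{arity}, the $\sigma_i$ its \emph{premises}, $H$ its \emph{target}, and the $\ul\xi_i$ its \emph{spine variables}.

\begin{definition}[Derivation and Dictionary]
A \emph{derivation} of $A$ is a possibly infinite tree labelled by ground instances of clauses. The head of the root is $A$, and a node with body $B_1,\dots,B_n$ has $n$ children, with heads $B_1,\dots,B_n$. Keeping only the clause constants gives its \emph{dictionary}. A program is \emph{deterministic} if the heads of distinct clauses have no common instance, and every variable of a clause occurs in its head.
\end{definition}

The dictionary is the term that the realizability transformation of~\cite{FK15} accumulates in its extra argument. In a deterministic program a query has at most one derivation.

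\begin{definition}[The Systems $\FO$, $\FF$ and $\SO$]
In $\FF$, variables, clause constants and names have their declared types, and the remaining rules are as follows.
{\footnotesize
\[
\infer[abs]{\Gamma\vdash\lambda a.e:\varphi\To\psi}{\Gamma,a:\varphi\vdash e:\psi}
\qquad
\infer[app]{\Gamma\vdash e\,e':\psi}{\Gamma\vdash e:\varphi\To\psi&\Gamma\vdash e':\varphi}
\]
\[
\infer[gen]{\Gamma\vdash e:\forall\xi.\varphi}{\Gamma\vdash e:\varphi&\xi\notin\mathrm{FV}(\Gamma)}
\qquad
\infer[inst]{\Gamma\vdash e:\varphi[t/x]}{\Gamma\vdash e:\forall x.\varphi}
\qquad
\infer[Inst]{\Gamma\vdash e:\varphi[\tau/X]}{\Gamma\vdash e:\forall X.\varphi}
\]}%
The system $\FO$ is the fragment without propositional variables. The system $\SO$ extends $\FF$ by formulas $Q(t)$ and $\forall Q.\varphi$, where $Q$ is a unary predicate variable, which may be generalised and may be instantiated by any $\lambda x.\psi$.
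\end{definition}

\begin{definition}[Evidence]
\emph{Evidence} for $A$ is a finite set of names, each with a closed type $\varphi_G$ and an equation $G=e_G$ such that $\vdash e_G:\varphi_G$, including a name $\Main$ of type $A$. Any of the names may occur in any $e_G$.

Let $\simeq$ be the congruence generated by $\beta$, $\eta$ and the equations. The \emph{tree} $T(e)$ of a closed term is $\kappa(T(e_1),\dots,T(e_n))$ if $e\simeq\kappa\,e_1\dots e_n$ with $\kappa$ of arity $n$, and is $\bot$ otherwise. The evidence is \emph{productive} if $T(\Main)$ contains no $\bot$.
\end{definition}

We write $G\,\ul a=e$ for $G=\lambda\ul a.e$, and $\Omega$ for a name with equation $\Omega=\Omega$, at whatever type is required.

We use the standard theory of the $\lambda$-calculus with recursive definitions, cf.~\cite{Bar84}. Reduction is Church--Rosser, so $T(e)$ is well defined. If $e\simeq\kappa\,\ul e$, then weak head reduction of $e$ terminates; we refer to this as \emph{head normalisation}. We also use subject reduction for \emph{annotated} terms, in which generalisations and instantiations are written explicitly. Annotated evidence may be assumed closed, since stray variables can be replaced by a term constant or by $A$.

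\begin{proposition}[Soundness]\label{prop:sound}
In each of the three systems, the tree of productive evidence for $A$ is the dictionary of a derivation of $A$.
\end{proposition}
\begin{proof}
Let $e$ be a closed annotated term of ground atomic type $B$, with $T(e)\neq\bot$. It reduces to some $\kappa[\ul t]\,e_1\dots e_n$ of the same type. So the instance of $\kappa$ at $\ul t$ has head $B$, and its body atoms are the types of the $e_i$. Start from $\Main$ and repeat. \qed
\end{proof}

\begin{remark}\label{rem:F}
In ordinary System F there is one sort of type variable, and the function symbols and predicates are abstract type constructors. That system embeds in $\FF$ without any change to proof terms. Split each type variable $\alpha$ into $x_\alpha$ and $X_\alpha$. Map a type $\tau$ to a term $\tau^\flat$ by $\alpha^\flat=x_\alpha$ and $f(\ul\tau)^\flat=f(\ul\tau^\flat)$, sending all other types to a fixed constant. Map it to a formula $\tau^\sharp$ by
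\[
\alpha^\sharp=X_\alpha,\quad P_j(\ul\tau)^\sharp=P_j(\ul\tau^\flat),\quad f(\ul\tau)^\sharp=A,\quad(\forall\alpha.\tau)^\sharp=\forall x_\alpha.\forall X_\alpha.\tau^\sharp,
\]
and homomorphically on arrows. Both maps commute with substitution, so typing is preserved. Our limitations on $\FF$ therefore hold for ordinary System F with recursion.
\end{remark}

\begin{example}
For $\Phi_1$ of Example~\ref{ex:two}, let $C(x)$ be the formula $\forall y.\,\sD(\sS y,x)\To\sD(x,y)$. Then $\kappa_2:C(0)$, and the following is productive $\FO$ evidence for $\sD(0,0)$.
\[
\begin{array}{ll}
N:\forall x.\,C(x)\To C(\sS x)\qquad&N\,c\,a=\kappa_1\,(c\,(\kappa_1\,a))\\
G:\forall x.\,C(x)\To\sD(x,0)&G\,c=c\,(\kappa_1\,(\kappa_2\,(G\,(N\,(N\,c)))))\\
\Main:\sD(0,0)&\Main=G\,\kappa_2
\end{array}
\]
The body of $G$ passes through the goals $\sD(x,0)$, $\sD(\sS0,x)$, $\sD(0,\sS x)$ and $\sD(\sS\sS x,0)$.
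\end{example}

\section{Sealing Transformation}
\label{sec:seal}

In this section and the next we fix $\Phi$, a query $A$, and $\FF$ evidence for $A$ together with its typing derivations. We first arrange that propositional variables are instantiated only by variables. For a pair $\ell=(\tau,H)$, called a \emph{label}, we add a constant $\cnew_\ell$ whose type is the universal closure of
\[
(\forall X.\,(\tau\To X)\To(X\To\tau)\To H)\To H\qquad(X\text{ fresh}).
\]

\begin{definition}[Sealing Transformation]
Consider a use of \emph{Inst}, from $\Gamma\vdash e:\forall X.\varphi$ to $\Gamma\vdash e:\varphi[\tau/X]$, with all bound variables fresh. Given variables $\mathit{in}:\tau\To X$ and $\mathit{out}:X\To\tau$, define $\coup_\psi:\psi\To\psi[\tau/X]$ and $\codn_\psi:\psi[\tau/X]\To\psi$ by
\[
\begin{array}{ll}
\coup_X=\mathit{out}&\codn_X=\mathit{in}\\
\coup_H=\lambda a.a&\codn_H=\lambda a.a\qquad(H\neq X)\\
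\coup_{\sigma\To\psi}=\lambda g\,a.\,\coup_\psi(g\,(\codn_\sigma\,a))\qquad&\codn_{\sigma\To\psi}=\lambda g\,a.\,\codn_\psi(g\,(\coup_\sigma\,a))\\
\coup_{\forall\xi.\psi}=\lambda g.\,\coup_\psi\,g&\codn_{\forall\xi.\psi}=\lambda g.\,\codn_\psi\,g .
\end{array}
\]
Let $\varphi[\tau/X]$ have arity $n$ and target $H$. Replace $e$ in the conclusion by
\[
\lambda a_1\dots a_n.\ \cnew_{(\tau,H)}\,(\lambda\,\mathit{in}\ \mathit{out}.\ \coup_\varphi\,e\,a_1\dots a_n).
\]
Doing this for every original use of \emph{Inst} gives the \emph{sealed evidence}.
\end{definition}

The new term has type $\varphi[\tau/X]$. In its typing, $e$ is instantiated at $X$ itself, and every other new instantiation is also at a variable. The variable $X$ can be generalised because it is not free in $\Gamma$ or in the types of the $a_i$.

We give $\cnew_\ell$ a generative semantics. A \emph{seal} $\iota$ consists of a label $(\tau,H)$, a closed term $b$ called its \emph{body}, and a serial number. It provides two constants $\cseal_\iota$ and $\copen_\iota$, and its \emph{arity} is that of $\tau$. Seals and terms are generated together inductively, so a body may contain earlier seals. \emph{Evaluation} applies the following rules in the contexts $E::=[\,]\mid E\,e\mid\copen_\iota\,E$.
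\[
\begin{array}{c}
(\lambda a.e)\,e'\to e[e'/a]\qquad\quad G\to e_G\qquad\quad\copen_\iota\,(\cseal_\iota\,v)\to v\\[3pt]
\cnew_\ell\,b\to b\ \cseal_\iota\ \copen_\iota\qquad(\iota\text{ an unused seal with label }\ell\text{ and body }b)
\end{array}
\]
From now on $e_G$ denotes the sealed right-hand side. To type a term with seals, give each seal $\iota$ its own propositional constant $X_\iota$ and a closed formula $\tau_\iota$ of the arity of $\iota$, and put $\cseal_\iota:\tau_\iota\To X_\iota$ and $\copen_\iota:X_\iota\To\tau_\iota$. The $X_\iota$ count as base formulas, and \emph{Inst} is restricted to propositional variables and constants. A \emph{state} is a closed term that has a closed base type in this sense. An \emph{answer} is a state of the form $\kappa\,e_1\dots e_n$ or $\cseal_\iota\,v$.

Let $|e|$ be obtained from $e$ by replacing $\cseal_\iota$ and $\copen_\iota$ with $I=\lambda a.a$, and $\cnew_\ell$ with $\lambda b.\,b\,I\,I$. If $\mathit{in}$ and $\mathit{out}$ are replaced by $I$, then $\coup_\psi$ and $\codn_\psi$ are $\beta\eta$-equal to $I$, by induction on $\psi$. So $|e_G|$ is $\beta\eta$-equal to the original right-hand side, and the equations $G=|e_G|$ generate the original relation $\simeq$.

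\begin{lemma}\label{lem:eval}
\begin{enumerate}
\item Evaluation preserves the type of a state. A state is an answer, or has a $\beta$-redex or a name at its head, or is $\cnew_\ell\,b$, or is $\copen_\iota\,r\,s_1\dots s_k$, where $k$ is the arity of $\iota$ and $r$ is a state of type $X_\iota$. Every answer of type $X_\iota$ has the form $\cseal_\iota\,v$.
\item If $e$ is a state of atomic type and $T(|e|)\neq\bot$, then $e\to^*\kappa\,e_1\dots e_n$, where the $e_i$ are states of atomic type and $T(|e|)=\kappa(T(|e_1|),\dots,T(|e_n|))$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Work with annotated terms. In the step for $\cnew_\ell\,b$, let $\tau_\iota$ be the closed instance of $\tau$ at which $\cnew_\ell$ is used, and instantiate $b$ at $X_\iota$. The other cases of preservation are as usual. The permitted instantiations do not change the arity of a formula. Hence a constant at the head of a state has exactly as many arguments as the arity of its declared type, which gives the listed forms. The last assertion holds because the $X_\iota$ are distinct from each other and from atoms.

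2. Consider a step $E[r]\to E[r']$, where the hole of $E$ lies under $m$ applications of $\copen$ constants. In $m$ weak head steps, $|E[r]|$ and $|E[r']|$ reduce to $|r|\,\ul s$ and $|r'|\,\ul s$ respectively, for the same list $\ul s$. Moreover, $|r|$ reduces to $|r'|$ in at least one weak head step. So each evaluation step shortens the weak head reduction of the erased term, which is finite by head normalisation. Therefore evaluation terminates. By part~1 it ends in an answer of atomic type, and the equation between trees holds because erasure maps evaluation into $\simeq$. \qed
\end{proof}

\section{Replay Transformation}
\label{sec:replay}

In the typing derivations of the sealed evidence, we now replace every propositional variable by $A$ and delete the propositional quantifiers. This gives first-order derivations, in which $\cnew_\ell$ has the universal closure of the type
\[
\beta\To H,\qquad\text{where }\beta=(\tau\To A)\To(A\To\tau)\To H,
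\]
and $\tau$ and $H$ are now first-order. It remains to implement these constants.

We do so with the help of choice. Let $\Phi^\oplus$ extend $\Phi$ with a clause $\oplus:\forall\ul z.\,P_j(\ul z)\To P_j(\ul z)\To P_j(\ul z)$ for each $j$, written infix. The letter $\kappa$ continues to range over $\Phi$.

\begin{definition}[Winning Terms]
On closed terms over $\Phi^\oplus$, let $\may$ be the least preorder that contains $\simeq$ and satisfies $M_1\oplus M_2\may M_i$ for $i=1,2$. The \emph{winning} terms form the greatest set $\mathcal W$ such that every $M\in\mathcal W$ satisfies $M\may\kappa\,M_1\dots M_n$ for some $\kappa$ of arity $n$ and some $M_1,\dots,M_n\in\mathcal W$.
\end{definition}

Each term will have versions in the modes $0,1,\dots,p$. Mode $0$ produces the dictionary. A mode $j\geq1$ is a replay. It produces no clause constants, treats each $\kappa$ as a choice between its arguments, and returns a proof of an answer atom $R$ with predicate $P_j$. Every argument is passed twice: as the list of all its versions, from which later replays can start, and as a version for the current mode. Only the latter may contain the exit from the current replay.

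\subsection{Translation of Types and Terms}

\begin{definition}[Replay Transformation]\label{def:replay}
Let $m$ be $0$ or an atom $R$. Define a formula $\varphi^m$ and a list of formulas $\varphi^*$ by
\[
\begin{array}{c}
B^0=B\qquad B^R=R\qquad(\forall x.\varphi)^m=\forall x.\varphi^m\qquad(\varphi\To\psi)^m=\varphi^*\To\varphi^m\To\psi^m\\[3pt]
\varphi^*=\big(\varphi^0,\ \forall\ul z.\varphi^{P_1(\ul z)},\ \dots,\ \forall\ul z.\varphi^{P_p(\ul z)}\big).
\end{array}
\]
Here $x$ does not occur in $m$, the $\ul z$ are fresh, and a list to the left of $\To$ is curried.

For each proof variable $a$ take a list of variables $\mathbf a=a_0\dots a_p$ and a further variable $a'$, and write $\pk a$ for the list $\mathbf a\,a'$. For $0\leq j\leq p$ define a term $e^j$ by
\[
a^j=a'\qquad(\lambda a.e)^j=\lambda\pk a.\,e^j\qquad(e\,s)^j=e^j\,s^*\,s^j .
\]
The list $e^*$ has $p+1$ components. Its $j$th component is $e^j$ with every free primed variable $a'$ replaced by $a_j$. For a clause constant of arity $n$ put
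\[
\kappa^0=\lambda\pk{s_1}\dots\pk{s_n}.\,\kappa\,s_1'\dots s_n'
\qquad
\kappa^j=\lambda\pk{s_1}\dots\pk{s_n}.\,s_1'\oplus\dots\oplus s_n'\oplus\Omega\quad(j\geq1).
\]
For a name $G$, let $G^j$ be a new name with equation $G^j=(e_G)^j$.

Finally, fix a label $\ell$. Let $\tau$ have premises $\sigma_1,\dots,\sigma_k$, spine variables $\ul y$, and a target with predicate $P_i$. We introduce the following names, omitting their subscript $\ell$. We abbreviate $S^j=\Seal^j\,\mathbf b$ and $O^j=\Open^j\,\mathbf b$, write $S^*$ and $O^*$ for the lists of these terms, and write $\pk{\ul s}$ for $\pk{s_1}\dots\pk{s_k}$. In the first equation $j\geq0$, and in the last four $j\geq1$.
\begin{align*}
\cnew^j\,\pk b&=b'\,S^*\,S^j\,O^*\,O^j\\
\Seal^0\,\mathbf b\,\pk v&=\Omega\\
\Open^0\,\mathbf b\,\pk r\,\pk{\ul s}&=\Val^i\,\mathbf b\,(\lambda\mathbf v.\,v_0\,\pk{\ul s})\\
\Seal^j\,\mathbf b\,\pk v&=\Arg^j\,\mathbf b\,(\lambda\mathbf s_1\dots\mathbf s_k.\ v'\,\mathbf s_1\,s_{1,j}\dots\mathbf s_k\,s_{k,j})\\
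\Open^j\,\mathbf b\,\pk r\,\pk{\ul s}&=r'\oplus\Val^j\,\mathbf b\,(\lambda\mathbf v.\,v_j\,\pk{\ul s})\\
\Val^j\,\mathbf b\,q&=b_j\,S^*\,\big(\lambda\pk v.\ q\,\mathbf v\oplus S^j\,\pk v\big)\,O^*\,O^j\\
\Arg^j\,\mathbf b\,q&=b_j\,S^*\,S^j\,O^*\,\big(\lambda\pk r\pk{\ul s}.\ q\,\mathbf s_1\dots\mathbf s_k\oplus O^j\,\pk r\,\pk{\ul s}\big)
\end{align*}
\end{definition}

Thus $\Val$ replays the body of a seal and may exit with any value that gets sealed. Dually, $\Arg$ may exit with any list of arguments that is supplied to an opened value. A replay that meets $\copen_\iota\,r\,\ul s$ cannot keep both $r$ and $\ul s$ in their current versions. It keeps the one that leads to its exit, and recovers the other by a nested replay. This is why both operations are present.

\begin{lemma}[Typing]\label{lem:typing}
Definition~\ref{def:replay} yields $\FO$ evidence for $A$ over $\Phi^\oplus$, with main name $\Main^0$.
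\end{lemma}
\begin{proof}
Let $m=0$ if $j=0$, and otherwise let $m=R=P_j(\ul z)$ with $\ul z$ fresh. Give the new names the universal closures of the following types.
\[
\begin{array}{ll}
G^j:\varphi_G^m&\cnew^j:(\beta\To H)^m\\
\Seal^j:\beta^*\To(\tau\To A)^m&\Open^j:\beta^*\To(A\To\tau)^m\\
\Val^j:\beta^*\To(\tau^*\To R)\To R\qquad&\Arg^j:\beta^*\To(\forall\ul y.\,\sigma_1^*\To\dots\To\sigma_k^*\To R)\To R
\end{array}
\]
Given $\mathbf b:\beta^*$, we have $S^*:(\tau\To A)^*$ and $O^*:(A\To\tau)^*$. For $j\geq1$, the variable $b_j$ can be instantiated to
\[
\beta^R=(\tau\To A)^*\To(\tau\To A)^R\To(A\To\tau)^*\To(A\To\tau)^R\To R .
\]
This types the equations for $\Val^j$ and $\Arg^j$, and $\cnew^j$ is typed in the same way using $b':\beta^m$. In $\Seal^j$ and $\Open^j$ with $j\geq1$, instantiate $s_{1,j},\dots,s_{k,j}$ and $v_j$ at $\ul z$; the target of $\tau^R$ is $R$, which does not contain $\ul y$. In $\Open^0$, instantiate $\Val^i$ so that its answer atom is the target of $\tau$, which is the type of $v_0\,\pk{\ul s}$.

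Now suppose $\Gamma\vdash e:\varphi$. Let $\Gamma^*$ and $\Gamma^m$ contain $\mathbf a:\psi^*$ and $a':\psi^m$ respectively, for each $a:\psi$ in $\Gamma$. We claim that
\[
\Gamma^*,\Gamma^m\vdash e^j:\varphi^m\ \text{ for all }j,\qquad\text{and}\qquad\Gamma^*\vdash e^*:\varphi^* .
\]
The second assertion follows from the first: substitute $a_j$, instantiated at $\ul z$, for each $a'$, and generalise $\ul z$. The first is proved by induction on the derivation. The rule \emph{app} uses both assertions for the argument. The rules \emph{gen} and \emph{inst} use the freshness of $\ul z$, which gives $(\varphi[t/x])^m=\varphi^m[t/x]$. Variables, constants, names and \emph{abs} are immediate. So the equations for the $G^j$ are well typed, and $\Main^0:A^0=A$. \qed
\end{proof}

\subsection{Correctness of Replay}

The rest of the argument does not use the types of the translated terms. For a seal $\iota$ with label $\ell$ and body $b$, extend the translation by
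\[
(\cseal_\iota)^j=\Seal_\ell^j\,b^*\qquad\qquad(\copen_\iota)^j=\Open_\ell^j\,b^* .
\]
A list $e^*$ contains no free primed variable, and $e^*=(e^0,\dots,e^p)$ if $e$ is closed. By simultaneous induction on $e$,
\begin{equation}\label{eq:subst}
(e[s/a])^j=e^j[s^*/\mathbf a,\,s^j/a']\qquad\qquad(e[s/a])^*=e^*[s^*/\mathbf a].
\end{equation}
Consequently the translation maps $\beta$-steps and unfoldings of names into $\simeq$. Also $(\cnew_\ell\,b)^j\simeq(b\ \cseal_\iota\ \copen_\iota)^j$, by the equation for $\cnew^j$.

The next definition describes evaluation without its stack of pending $\copen$ operations.

\begin{definition}[Reachable Terms]
The \emph{reachable} terms form the least set of closed terms with seals that contains $\Main$ and is closed under the following rules. In (R4) and (R5), the length of $\ul s$ is the arity of $\iota$.
\begin{description}
\item[(R1)] From $e$, obtain the result of a $\beta$-step or an unfolding at its head.
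\item[(R2)] From $\cnew_\ell\,b$, obtain $b\ \cseal_\iota\ \copen_\iota$, for any $\iota$ with label $\ell$ and body $b$.
\item[(R3)] From $\kappa\,e_1\dots e_n$, where $\kappa$ has arity $n$, obtain any $e_i$.
\item[(R4)] From $\copen_\iota\,r\,\ul s$, obtain $r$.
\item[(R5)] From $\copen_\iota\,r\,\ul s$ and $\cseal_\iota\,v$, obtain $v\,\ul s$.
\end{description}
\end{definition}

\begin{lemma}[Replay]\label{lem:replay}
Let $\iota$ be a seal with body $b$ and arity $k$. The following hold for every $j\geq1$ and every closed $K$.
\begin{enumerate}
\item If $\cseal_\iota\,v$ is reachable, then $\Val^j\,b^*\,K\may K\,v^*$.
\item If $\copen_\iota\,r\,s_1\dots s_k$ is reachable, then $\Arg^j\,b^*\,K\may K\,s_1^*\dots s_k^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
We follow one occurrence of a constant back to the creation of its seal. Let $c$ be $\cseal_\iota$ or $\copen_\iota$, and let $h$ be a fresh variable. Let $\mathit{start}_c$ be $b\ h\ \copen_\iota$ in the first case, and $b\ \cseal_\iota\ h$ in the second. A \emph{marking} $\tilde e$ of a closed term $e$ is obtained by replacing some occurrences of $c$ with $h$. The bodies of seals are not subterms and are never marked.

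Say that a closed term $W$ \emph{extends} $c$ in mode $j$ if $W\,\ul N\may c^j\,\ul N$ for all lists $\ul N$ of closed terms that complete the left-hand side of the equation for $c^j$. Given $j$ and $W$, put $[\tilde e]=\tilde e^{\,j}[c^*/\mathbf h,\,W/h']$. By (\ref{eq:subst}), $\tilde s^*[c^*/\mathbf h]=s^*$ for every marking $\tilde s$ of $s$. Hence
\begin{equation}\label{eq:mark}
[h]=W,\qquad[\tilde e\,\tilde s]=[\tilde e]\,s^*\,[\tilde s],\qquad[e]=e^j\ \text{ if nothing in $e$ is marked.}
\end{equation}
We add a third statement.
\begin{enumerate}
\item[3.] \emph{If $e$ is reachable and an occurrence of $c$ in $e$ is selected, then there is a marking $\tilde e$ of $e$ that marks this occurrence, such that $[\mathit{start}_c]\may[\tilde e]$ for all $j\geq1$ and all $W$ that extend $c$ in mode $j$.}
\end{enumerate}
We prove all three, for all seals at once, by induction on the derivation of reachability. For each term we show statement 3 using all three statements for the premises, and then deduce statements 1 and 2.

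\smallskip\noindent\emph{Statements 1 and 2 from 3.} Let $e=\cseal_\iota\,v$ and select its head. The term $W=\lambda\pk a.\ K\,\mathbf a\oplus\Seal^j\,b^*\,\pk a$ extends $\cseal_\iota$ in mode $j$. By the equation for $\Val^j$, statement 3 and (\ref{eq:mark}),
\[
\Val^j\,b^*\,K\ \simeq\ [\mathit{start}_c]\ \may\ [h\,\tilde v]\ =\ W\,v^*\,[\tilde v]\ \may\ K\,v^* .
\]
Statement 2 follows in the same way, taking for $W$ the last argument in the equation for $\Arg^j$, with $b^*$ for $\mathbf b$ and $K$ for $q$.

\smallskip\noindent\emph{Statement 3.} Neither $\Main$ nor any $e_G$ contains a seal. If the last rule is (R2) and the selected occurrence is one of the two that it introduces, take $\tilde e=\mathit{start}_c$. In all other cases the selected occurrence is a copy of an occurrence in a premise $e_0$. Select that occurrence. The induction hypothesis gives a marking $\tilde e_0$ with $[\mathit{start}_c]\may[\tilde e_0]$. Let $\tilde e$ inherit its marks from $\tilde e_0$. It suffices to show $[\tilde e_0]\may[\tilde e]$.
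\begin{itemize}
\item (R1). The same step takes $\tilde e_0$ to $\tilde e$, so $[\tilde e_0]\simeq[\tilde e]$ by (\ref{eq:subst}).
\item (R2). Here $\tilde e_0=\cnew\,\tilde d$ and $\tilde e=\tilde d\ \cseal_\chi\ \copen_\chi$, for a seal $\chi$ with body $d$. We have $[\tilde e_0]=\cnew^j\,d^*\,[\tilde d]\simeq[\tilde e]$.
\item (R3). Here $[\kappa\,\tilde e_1\dots\tilde e_n]\simeq[\tilde e_1]\oplus\dots\oplus[\tilde e_n]\oplus\Omega\may[\tilde e_i]$.
\end{itemize}
For (R4) and (R5), let $\chi$ be the seal in the rule and $d$ its body. Possibly $\chi=\iota$, so the head of $\tilde e_0$ may be $h$. Since $W$ extends $c$, replacing that head by $c$ is a $\may$-step. The head is not copied into $e$, so we may assume that it is unmarked.
\begin{itemize}
\item (R4). The left alternative of $\Open^j$ gives $[\copen_\chi\,\tilde r\,\tilde s_1\dots\tilde s_n]\may[\tilde r]$.
\item (R5), with the selected occurrence in one of the $s_i$. Then $e_0$ is the first premise. The right alternative of $\Open^j$, followed by statement 1 for the second premise, gives
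\begin{align*}
[\copen_\chi\,\tilde r\,\tilde s_1\dots\tilde s_n]&\may\Val^j\,d^*\,(\lambda\mathbf a.\ a_j\,s_1^*\,[\tilde s_1]\dots s_n^*\,[\tilde s_n])\\
&\may v^j\,s_1^*\,[\tilde s_1]\dots s_n^*\,[\tilde s_n]\ =\ [v\,\tilde s_1\dots\tilde s_n].
\end{align*}
\item (R5), with the selected occurrence in $v$. Then $e_0$ is the second premise. The equation for $\Seal^j$, followed by statement 2 for the first premise, gives
\begin{align*}
[\cseal_\chi\,\tilde v]&\simeq\Arg^j\,d^*\,(\lambda\mathbf a_1\dots\mathbf a_n.\ [\tilde v]\,\mathbf a_1\,a_{1,j}\dots\mathbf a_n\,a_{n,j})\\
&\may[\tilde v]\,s_1^*\,s_1^j\dots s_n^*\,s_n^j\ =\ [\tilde v\,s_1\dots s_n].
\end{align*}
\end{itemize}
This covers all cases. \qed
\end{proof}

\begin{lemma}\label{lem:real}
If $e$ is a reachable state and $e\to^*w$ for an answer $w$, then $w$ is reachable and $e^0\may w^0$.
\end{lemma}
\begin{proof}
By induction on the length of the evaluation, using the forms listed in Lemma~\ref{lem:eval}(1). If $e$ is an answer there is nothing to prove. If the first step is an instance of (R1) or (R2), then it preserves reachability and its translation lies in $\simeq$, so the induction hypothesis applies.

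Otherwise $e=\copen_\iota\,r\,\ul s$. The evaluation consists of an evaluation $r\to^*\cseal_\iota\,v$, one step to $v\,\ul s$, and an evaluation $v\,\ul s\to^*w$. The state $r$ is reachable by (R4). So $\cseal_\iota\,v$ is reachable by the induction hypothesis, and $v\,\ul s$ is reachable by (R5). If $b$ is the body of $\iota$, Lemma~\ref{lem:replay}(1) gives
\[
e^0\ \simeq\ \Val^i\,b^*\,(\lambda\mathbf a.\ a_0\,s_1^*\,s_1^0\dots s_k^*\,s_k^0)\ \may\ (v\,\ul s)^0 .
\]
Now apply the induction hypothesis to $v\,\ul s$. \qed
\end{proof}

\begin{theorem}\label{thm:win}
If the given $\FF$ evidence is productive, then $\Main^0$ is winning.
\end{theorem}
\begin{proof}
Consider the set of terms $e^0$, where $e$ is a reachable state of atomic type and $T(|e|)$ contains no $\bot$. It contains $\Main^0$. For such an $e$, Lemma~\ref{lem:eval}(2) gives $e\to^*\kappa\,e_1\dots e_n$. By Lemma~\ref{lem:real}, this answer is reachable and $e^0\may(\kappa\,e_1\dots e_n)^0\simeq\kappa\,e_1^0\dots e_n^0$. By (R3) and Lemma~\ref{lem:eval}(2), each $e_i^0$ is in the set again. \qed
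\end{proof}

\section{Elimination of Choice and Conservativity}
\label{sec:select}

The choices that make $\Main^0$ win follow the run of an arbitrary System F program, so they need not be definable with first-order types. However, if there is a way to win, then there is one that first-order evidence can carry out.

\begin{theorem}[Selection]\label{thm:select}
If $A$ has $\FO$ evidence over $\Phi^\oplus$ whose main name is winning, then $A$ has productive $\FO$ evidence over $\Phi$.
\end{theorem}

For simple types, this is an instance of the selection theorem for recursion schemes~\cite{CS12,Had13}. We also need the first-order types to be preserved, so we give a full proof in Appendix~\ref{app:select}. It only specialises names and duplicates or deletes arguments.

\begin{theorem}[Conservativity]\label{thm:main}
Let $\Phi$ be a finite Horn program and $A$ a ground atom. Then $A$ has productive evidence in $\FF$ if and only if it has productive evidence in $\FO$. If $\Phi$ is deterministic, the two have the same tree.
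\end{theorem}
\begin{proof}
The system $\FO$ is a fragment of $\FF$. Conversely, apply the sealing and replay transformations to productive $\FF$ evidence. The result is $\FO$ evidence over $\Phi^\oplus$ by Lemma~\ref{lem:typing}, and its main name is winning by Theorem~\ref{thm:win}. Now apply Theorem~\ref{thm:select}. The last assertion follows from Proposition~\ref{prop:sound} and the uniqueness of derivations. \qed
\end{proof}

A \emph{higher-order recursion scheme} is a finite system of simply typed recursive equations, over one base type and constants of order at most one. Ong's theorem~\cite{Ong06} states that it is decidable, given such a scheme and an MSO sentence, whether the tree of the scheme satisfies the sentence. Deleting quantifiers and identifying all atoms turns $\FO$ evidence into a scheme with the same tree.

\begin{corollary}\label{cor:mso}
\begin{enumerate}
\item For a deterministic program, the tree of any productive $\FF$ evidence is generated by a higher-order recursion scheme, and has a decidable MSO theory.
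\item The set of pairs $(\Phi,A)$ such that $A$ has productive $\FF$ evidence is recursively enumerable.
\end{enumerate}
\end{corollary}
\begin{proof}
Part 1 follows from Theorem~\ref{thm:main} and Ong's theorem. For part 2, enumerate annotated $\FO$ evidence and test it for productivity. This test is decidable, cf.~\cite{Fu17}: make each equation emit a new unary symbol, and ask whether every infinite branch contains infinitely many clause constants. \qed
\end{proof}

Part 2 holds although productivity of a given piece of $\FF$ evidence is undecidable. Determinism cannot be dropped from part 1. For two clauses $\kappa_1,\kappa_2:P\To P$, every computable infinite word over $\{\kappa_1,\kappa_2\}$ is the tree of some $\FF$ evidence.

\section{Coinductive Dictionary Construction}
\label{sec:dict}

\subsection{A Dictionary Not Definable in System F}

We return to $\Phi_2$ from Example~\ref{ex:two}. Its dictionary is generated by a recursion scheme, since it is also the dictionary of $\Phi_1$. So Corollary~\ref{cor:mso}(1) does not rule out evidence, and we have to use the types. We do so by attaching finitely many colours to terms, in the spirit of the marking of binders in~\cite{CM13}.

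\begin{theorem}\label{thm:grid}
The query $\sD(\sZ0,\sZ1)$ has a derivation from $\Phi_2$, but has no productive evidence in $\FF$.
\end{theorem}
\begin{proof}
Put $w_0=\sZ0$, $w_1=\sZ1$ and $w_{n+2}=\sZ w_n$. The derivation proceeds in rounds. Round $n\geq1$ uses $\kappa_2$ once and then $\kappa_1$ $n$ times:
\[
\sD(w_{n-1},\sS^{n-1}w_n)\ \leadsto\ \sD(\sS^nw_n,w_{n+1})\ \leadsto^n\ \sD(w_n,\sS^nw_{n+1}).
\]
Each step \emph{creates} one term, the instance of $\sS y$ in the body of its clause. Since the $w_n$ are distinct, no term is created twice.

\smallskip\noindent\emph{An undecidable problem.} Given a finite set $\mathcal C$ of colours, replace $\sS$ by symbols $\sS_c$ for $c\in\mathcal C$, and replace the clauses by their variants
\[
\kappa_1^{c,c'}:\forall x\,y.\,\sD(x,\sS_{c'}y)\To\sD(\sS_cx,y)\qquad
\kappa_2^{c}:\forall x\,y.\,\sD(\sS_cy,\sZ\sZ x)\To\sD(\sZ x,y).
\]
Let $L_{\mathcal C}$ be the set of words of clause constants that label finite initial segments of coloured derivations of the query. The two arguments of $\sD$ hold a tape of colours, which is swept in alternating directions. The clause $\kappa_1^{c,c'}$ reads $c$, writes $c'$ and moves on. The clause $\kappa_2^c$ appends a cell containing $c$ and turns round.

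A finite automaton can check that such a word simulates a given Turing machine on empty input and ends in a halting state. The state of the machine is stored in the scanned cell, and a move is carried out in a sweep that runs in its direction and finds the neighbouring cell present. Hence it is undecidable, given $\mathcal C$ and a regular language, whether that language meets $L_{\mathcal C}$.

Suppose that productive evidence exists. We show that this problem is then decidable. By Theorem~\ref{thm:main} we may take the evidence to be in $\FO$, and annotated. Choose $d$ so that all function symbols in the clauses, and in the formulas of the typing derivations, occur at depth less than $d$ in their atoms.

\smallskip\noindent\emph{Colouring the evidence.} Replace each clause constant by a nondeterministic choice between its variants. Replace each instantiation $e[t]$ by a choice between the $e[t']$, where $t'$ ranges over the colourings of the symbols $\sS$ written in $t$. Colour the declared types arbitrarily. A choice is resolved when it reaches head position. Evaluation now produces finite sequences of ground instances of coloured clauses, which we call \emph{traces}.

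Write $\varphi\approx\psi$ if the two formulas differ only in the colours of symbols at depth less than $d$. This equivalence holds componentwise for $\To$ and $\forall$, and it is preserved by substitution of coloured terms. By the choice of $d$, the coloured evidence is well typed modulo $\approx$, and the usual proof of subject reduction applies modulo $\approx$. Therefore the first head in a trace is the query, which contains no $\sS$, and each body is $\approx$-equivalent to the next head.

Call a trace \emph{exact} if each body equals the next head. An exact trace is an initial segment of a coloured derivation. Conversely, take such a segment. It assigns a colour to each term that it creates, and these terms are distinct. Extend this assignment to a function $\gamma$ on all uncoloured ground terms that begin with $\sS$. Let $t^\gamma$ be $t$ with each $\sS$ coloured according to the subterm rooted there. Then all terms in the segment have the form $t^\gamma$. When a choice of instantiation reaches head position, its variables have been replaced by ground terms, so inductively it can be resolved to a term of the form $t^\gamma$. The variants of clauses can be chosen accordingly. Erasing colours gives the evaluation of the original evidence, which produces the unique derivation. So this resolution of the choices produces the given segment. Thus $L_{\mathcal C}$ is the set of words that label exact traces.

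\smallskip\noindent\emph{Deciding the problem.} Let $V$ be the finite set of coloured ground terms truncated at depth $d$. Truncation is a congruence, so the function symbols act on $V$. In the coloured evidence, identify all atoms and interpret $\forall x$ as a product indexed by $V$, so that instantiation is projection. A clause constant becomes a tuple of unary constants, indexed by the truncated values of $x$ and $y$. Push choices to base type and treat them as binary constants, and remove the finite products by currying. We obtain, effectively from $\mathcal C$, a recursion scheme whose finite paths spell out the truncated traces.

A body and the next head are $\approx$-equivalent, so they are equal if and only if they agree at depths less than $d$. Exactness is therefore a regular property of the truncated trace. By Ong's theorem we can decide whether some exact trace is labelled by a word of a given regular language. This is a contradiction. \qed
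\end{proof}

\subsection{Completeness with Predicate Quantification}

System F can compute which clause to use at every step of a derivation. What it lacks is a way to show that the computed instance has the required type. Predicate quantifiers provide this, through the run-time equality test of~\cite{Wei00,BS02,CH02}. Call a derivation \emph{computable} if some partial computable function maps each of its nodes to the clause and ground substitution used there.

\begin{theorem}[Completeness]\label{thm:complete}
The dictionary of every computable derivation of $A$ is the tree of some $\SO$ evidence for $A$. For deterministic $\Phi$, one can compute from $\Phi$ and $A$ evidence in $\SO$ that is productive if and only if $A$ has a derivation.
\end{theorem}
\begin{proof}
Let $x\doteq y$ be $\forall Q.\,Q(x)\To Q(y)$, and let
\[
\Rep(x)\ =\ \forall Q.\ \big(\forall\ul y.\,Q(y_1)\To\dots\To Q(y_n)\To Q(f(\ul y))\big)_f\To Q(x),
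\]
with one premise for each function symbol $f$. The term
\[
c_f=\lambda r_1\dots r_n\,\ul g.\ g_f\,(r_1\,\ul g)\dots(r_n\,\ul g)
\]
has type $\forall\ul y.\,\Rep(y_1)\To\dots\To\Rep(y_n)\To\Rep(f(\ul y))$. For $t=f(t_1,\dots,t_n)$ put $\hat t=c_f\,\hat t_1\dots\hat t_n$. Then $\hat t:\Rep(t)$, given $\hat x:\Rep(x)$ for the variables of $t$.

Using Church pairs, put $\mathsf{case}=\lambda r\,\ul h.\ \mathsf{snd}\,(r\,\ul g)$, where
\[
g_f=\lambda\ul w.\ \big(c_f\,(\mathsf{fst}\,w_1)\dots(\mathsf{fst}\,w_n),\ \ h_f\,(\mathsf{fst}\,w_1)\dots(\mathsf{fst}\,w_n)\big).
\]
Instantiating $r$ at $\lambda z.\,\Rep(z)\times Q(z)$ gives
\[
\mathsf{case}:\forall Q.\forall x.\ \Rep(x)\To\big(\forall\ul y.\,\Rep(y_1)\To\dots\To\Rep(y_n)\To Q(f(\ul y))\big)_f\To Q(x).
\]
By induction on a ground term $t=f(\ul t)$ we have $\hat t\,\ul g\simeq(\hat t,\ h_f\,\hat t_1\dots\hat t_n)$, and so $\mathsf{case}\ \hat t\ \ul h\simeq h_f\,\hat t_1\dots\hat t_n$.

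Next put $\mathsf{eq}=\lambda r.\,r\,\ul k$, where $k_f=\lambda e_1\dots e_n\,r'.\ \mathsf{case}\ r'\,\ul h$, with
\[
h_f=\lambda r_1\dots r_n\,a.\ e_1\,r_1\,(\dots(e_n\,r_n\,a)),\qquad h_{f'}=\Omega\quad(f'\neq f).
\]
Instantiate $r$ at $\lambda x.\,\forall y.\,\Rep(y)\To x\doteq y$, and $\mathsf{case}$ at $\lambda y.\,f(\ul x)\doteq y$. Each $e_i\,r_i:x_i\doteq y_i$ rewrites the $i$th argument of $f$. Hence $\mathsf{eq}:\forall x.\,\Rep(x)\To\forall y.\,\Rep(y)\To x\doteq y$. By induction, $\mathsf{eq}\ \hat t\ \hat t\simeq\lambda a.a$ for every ground $t$.

Let $\mathrm{Nat}$ be the type of Church numerals. With recursion, every partial computable function is represented on its domain by a term of $\FF$, and conditionals are available at every type. Code nodes and ground terms by numerals. By recursion on codes, using the $c_f$, define
\[
\mathsf{decode}:\mathrm{Nat}\To\forall X.\,(\forall x.\,\Rep(x)\To X)\To X
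\quad\text{with}\quad\mathsf{decode}\ \ulcorner t\urcorner\ q\simeq q\,\hat t .
\]

For each predicate $P$, of arity $m$, we define a name
\[
\mathsf{Solve}_P:\forall\ul z.\ \mathrm{Nat}\To\Rep(z_1)\To\dots\To\Rep(z_m)\To P(\ul z).
\]
On arguments $w,r_1,\dots,r_m$, it branches on the clause at node $w$, returning $\Omega$ if the head predicate is not $P$. Let the clause be $\kappa:\forall\ul x.\,B_1\To\dots\To B_n\To P(t_1,\dots,t_m)$. It applies $\mathsf{decode}$ to the codes of the substitution at $w$, which brings $\ul x$ and terms $\hat x_i:\Rep(x_i)$ into scope. It then returns
\[
\mathsf{eq}\ \hat t_1\,r_1\,(\dots(\mathsf{eq}\ \hat t_m\,r_m\,(\kappa\,e_1\dots e_n))),
\]
where $e_i=\mathsf{Solve}_{P'}\,(w\cdot i)\,\hat u_1\dots\hat u_l$ if $B_i=P'(u_1,\dots,u_l)$. The term $\kappa\,e_1\dots e_n$ has type $P(\ul t)$, and the uses of $\mathsf{eq}$ rewrite this to $P(\ul z)$.

If the $r_i$ represent the arguments of the head at node $w$, then all uses of $\mathsf{eq}$ convert to the identity, and each $e_i$ is a call of the same kind for the child $w\cdot i$. So the call for the root has the required tree, and we take it as $\Main$.

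For deterministic $\Phi$, term-matching computes the clause and substitution at each node, uniformly in $\Phi$ and $A$. The resulting evidence is productive if $A$ has a derivation. The converse is Proposition~\ref{prop:sound}. \qed
\end{proof}

\section{Conclusions and Future Work}
\label{sec:concl}

We have compared three type systems as targets for coinductive dictionary construction. For ground queries to Horn programs, quantification over propositions gives productive evidence for no new query, even in the presence of unrestricted recursion. In this sense the first-order implicational formulas suggested in~\cite{FK15} are as strong as System F. They do not suffice for all deterministic programs, as a two-clause example shows. Quantification over unary predicates does suffice for all of them.

The replay transformation uses the Horn form of the axioms, since it passes through $\kappa\,e_1\dots e_n$ by moving to one of the $e_i$. A hereditary Harrop axiom would bind new hypotheses in the $e_i$, and a replay could not supply them. We do not know whether conservativity holds for such axioms. Nor have we tried to keep the first-order evidence small: the number of profiles in Appendix~\ref{app:select} is bounded only by a tower of exponentials in the order of the types. It remains to determine how much shorter polymorphic evidence can be.

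\begin{thebibliography}{99}

\bibitem{BS02} A.~I. Baars and S.~D. Swierstra. Typing dynamic typing. In \emph{ICFP}, 2002.

\bibitem{Bar84} H.~P. Barendregt. \emph{The Lambda Calculus: Its Syntax and Semantics}. North-Holland, 1984.

\bibitem{BKL19} H.~Basold, E.~Komendantskaya, and Y.~Li. Coinduction in uniform: foundations for corecursive proof search with Horn clauses. In \emph{ESOP}, 2019. arXiv:1811.07644.

\bibitem{CS12} A.~Carayol and O.~Serre. Collapsible pushdown automata and labeled recursion schemes: equivalence, safety and effective selection. In \emph{LICS}, 2012.

\bibitem{CH02} J.~Cheney and R.~Hinze. A lightweight implementation of generics and dynamics. In \emph{Haskell Workshop}, 2002.

\bibitem{CM13} P.~Clairambault and A.~S. Murawski. B\"ohm trees as higher-order recursive schemes. In \emph{FSTTCS}, 2013.

\bibitem{FKH16} F.~Farka, E.~Komendantskaya, and K.~Hammond. Coinductive soundness of corecursive type class resolution. In \emph{LOPSTR}, 2016. arXiv:1608.05233.

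\bibitem{Fri78} H.~Friedman. Classically and intuitionistically provably recursive functions. In \emph{Higher Set Theory}, Lecture Notes in Mathematics 669. Springer, 1978.

\bibitem{Fu17} P.~Fu. Representing nonterminating rewriting with $\mathbf F_2^\mu$. arXiv:1706.00746, 2017.

\bibitem{FK15} P.~Fu and E.~Komendantskaya. A type-theoretic approach to resolution. In \emph{LOPSTR}, 2015.

\bibitem{FKSP16} P.~Fu, E.~Komendantskaya, T.~Schrijvers, and A.~Pond. Proof relevant corecursive resolution. In \emph{FLOPS}, 2016. arXiv:1511.09394.

\bibitem{Had13} A.~Haddad. Model checking and functional program transformations. In \emph{FSTTCS}, 2013.

\bibitem{KO09} N.~Kobayashi and C.-H.~L. Ong. A type system equivalent to the modal mu-calculus model checking of higher-order recursion schemes. In \emph{LICS}, 2009.

\bibitem{KRB20} E.~Komendantskaya, D.~Rozplokhas, and H.~Basold. The new normal: we cannot eliminate cuts in coinductive calculi, but we can explore them. \emph{Theory and Practice of Logic Programming}, 20(6), 2020. arXiv:2008.03714.

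\bibitem{KSS18} J.~Koppel, G.~Scherer, and A.~Solar-Lezama. Capturing the future by replaying the past. \emph{Proc. ACM Program. Lang.}, 2(ICFP), 2018. arXiv:1710.10385.

\bibitem{LP05} R.~L\"ammel and S.~Peyton Jones. Scrap your boilerplate with class: extensible generic functions. In \emph{ICFP}, 2005.

\bibitem{MA08} J.~Matthews and A.~Ahmed. Parametric polymorphism through run-time sealing, or, theorems for low, low prices! In \emph{ESOP}, 2008.

\bibitem{Mor73} J.~H. Morris. Types are not sets. In \emph{POPL}, 1973.

\bibitem{Nak00} H.~Nakano. A modality for recursion. In \emph{LICS}, 2000.

\bibitem{Ong06} C.-H.~L. Ong. On model-checking trees generated by higher-order recursion schemes. In \emph{LICS}, 2006.

\bibitem{WB89} P.~Wadler and S.~Blott. How to make ad-hoc polymorphism less ad hoc. In \emph{POPL}, 1989.

\bibitem{Wei00} S.~Weirich. Type-safe cast. In \emph{ICFP}, 2000.

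\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:select}}
\label{app:select}

We extract finite information from a winning run, as in the completeness proof of Kobayashi and Ong~\cite{KO09}. Productivity is then shown by a step-indexed argument in the style of Nakano~\cite{Nak00}.

\subsubsection*{Applicative form.}
An inner abstraction $\lambda c.e$ of type $\psi$, in a context $\ul a:\ul\varphi$, can be replaced by $G\,\ul a$, where $G=\lambda\ul a\,c.\,e$ is a new name whose type is the universal closure of $\ul\varphi\To\psi$. We do this throughout, introduce names for the constants, and $\eta$-expand the equations. The old equations remain valid up to $\simeq$, so $\Main$ is still winning. Each equation now has as many parameters as the arity of its type, and has one of the forms
\[
\text{(i)}\ \ G\,\ul a=\kappa\,\ul a\qquad\quad\text{(ii)}\ \ G\,a_1\,a_2=a_1\oplus a_2\qquad\quad\text{(iii)}\ \ G\,\ul a=e,
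\]
where $e$ is built from names and the parameters by application. Deleting quantifiers and identifying atoms gives every such term a unique simple type. A \emph{call} is a closed term $G\,s_1\dots s_k$ of simple base type that is built from names.

\subsubsection*{Runs.}
A \emph{run} is a tree labelled by calls, with root $\Main$. The children of a node $G\,\ul s$ are all the $s_i$ in case (i), one of $s_1,s_2$ in case (ii), and $e[\ul s/\ul a]$ in case (iii). A node of kind (i) is a \emph{$\kappa$-node}. The \emph{delay} of a node is its distance to the first $\kappa$-node at or below it.

There is a run in which all delays are finite. Indeed, let $M$ be a winning call, and consider a chain witnessing $M\may\kappa\,\ul M$, with all $M_i$ winning, that uses the fewest $\oplus$-steps. By head normalisation and the Church--Rosser property, finitely many steps of kind (iii) lead from $M$ to a call of kind (i) or (ii). In the first case all its arguments are winning. In the second case one argument is winning and needs fewer $\oplus$-steps. So a finite path leads from $M$ to a $\kappa$-node with winning arguments, and we repeat the construction from these. Fix the resulting run.

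For a node $\mu$ at or below $\nu$, put $\epsilon(\nu,\mu)=1$ if the path from $\nu$ to $\mu$ contains an edge leaving a $\kappa$-node, and $\epsilon(\nu,\mu)=0$ otherwise.

\subsubsection*{Profiles.}
Each step of the run copies arguments without changing them. Consider an occurrence of a subterm $s$ at a node $\nu$. A \emph{use} of it is a node $\mu$ at or below $\nu$, labelled $s\,u_1\dots u_m$, in which the displayed $s$ is that occurrence or an iterated copy of it. The number $m$ is the arity of the simple type of $s$.

If $u_1,\dots,u_m$ are the last $m$ arguments at $\mu$, and $u_i$ has arity $m_i$, define the \emph{profile} $\prof(\mu,m)=(U_1,\dots,U_m)$ by
\[
U_i=\{\,(\prof(\mu',m_i),\ \epsilon(\mu,\mu'))\ \mid\ \mu'\text{ is a use of the occurrence }u_i\text{ at }\mu\,\}.
\]
This is a definition by induction on the simple type of $s$. By the same induction, there are finitely many profiles for each simple type. Fix an order on the pairs, so that each $U_i$ is a list. For a formula and a profile of its simple type, define
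\[
B^{()}=B\qquad(\forall x.\psi)^\theta=\forall x.\psi^\theta\qquad(\sigma\To\psi)^{(U,\theta)}=(\sigma^{\theta'})_{(\theta',\epsilon)\in U}\To\psi^\theta ,
\]
where $(U,\theta)$ is the profile with first component $U$ and remaining components $\theta$. This operation commutes with substitution of terms.

\subsubsection*{The new evidence.}
Let $G$ have arity $k$, and let $\theta=(U_1,\dots,U_k)$ equal $\prof(\nu,k)$ for some node $\nu$ with head $G$. Among such nodes choose one of least delay, $\nu=\nu(G,\theta)$, labelled $G\,\ul s$. Introduce a name $G_\theta:\varphi_G^\theta$, with a parameter $a_{i,\theta',\epsilon}$ for each $i$ and each $(\theta',\epsilon)\in U_i$.

In case (i) each $s_i$ has exactly one use, so $U_i=\{((),1)\}$, and we put $G_\theta\,\ul a=\kappa\,\ul a$. In case (ii) the chosen argument has $U_i=\{((),0)\}$ and the other has no use, and we put $G_\theta\,a=a$.

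In case (iii) let $\nu^+$ be the child of $\nu$. Each occurrence of a subterm $f$ in $e$ determines an occurrence of $f[\ul s/\ul a]$ at $\nu^+$, whose uses we call the uses of $f$. For such a use $\mu$ write $\theta(f,\mu)=\prof(\mu,m)$, where $m$ is the arity of $f$. Define a term $f_\mu$ by induction on $f$.
\begin{itemize}
\item If $f$ is a name $G'$, then $f_\mu=G'_{\theta(f,\mu)}$. This name exists because $\mu$ has head $G'$.
\item If $f=a_i$, then $f_\mu=a_{i,\theta(f,\mu),\epsilon(\nu,\mu)}$. This parameter exists because $\mu$ is a use of $s_i$ at $\nu$.
\item If $f=g\,g'$, then $\mu$ is also a use of $g$, and $\theta(g,\mu)=(U,\theta(f,\mu))$ for some $U$. For each $(\theta',\epsilon)\in U$ choose a witnessing node $\mu'$. It is a use of $g'$, with $\theta(g',\mu')=\theta'$ and $\epsilon(\mu,\mu')=\epsilon$. Let $f_\mu$ be $g_\mu$ applied to the list of these terms $g'_{\mu'}$.
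\end{itemize}
The right-hand side for $G_\theta$ is $e_{\nu^+}$.

By induction on the typing derivation of $e$, if $f:\psi$ occurs in it, then $f_\mu:\psi^{\theta(f,\mu)}$ for every use $\mu$ of $f$. The rule \emph{app} corresponds to the third clause above. The rules \emph{gen} and \emph{inst} are preserved because $\psi\mapsto\psi^\theta$ adds no free variables and commutes with substitution. Cases (i) and (ii) are clearly well typed. So we have finite $\FO$ evidence over $\Phi$, with main name $\Main_{()}:A$.

\subsubsection*{Productivity.}
For a closed term $M$, an integer $n$ and a profile $\theta=(U_1,\dots,U_m)$, define $M\models_n\theta$ by induction on the simple type. It means that, for all $n'\leq n$ and all lists $\ul N$ of closed terms with $N_{i,\theta',\epsilon}\models_{n'-\epsilon}\theta'$ for each $(\theta',\epsilon)\in U_i$, the tree $T(M\,\ul N)$ has no $\bot$ at depth less than $n'$. The root has depth $0$. This property is trivial for $n\leq0$, and is preserved when $n$ decreases. It follows that
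\begin{equation}\label{eq:app}
M\models_n(U,\theta)\ \text{ and }\ N_{\theta',\epsilon}\models_{n-\epsilon}\theta'\text{ for all }(\theta',\epsilon)\in U
\quad\text{imply}\quad M\,\ul N\models_n\theta .
\end{equation}

We prove $G_\theta\models_n\theta$ for $n\geq1$ by lexicographic induction on $n$ and the delay of $\nu=\nu(G,\theta)$. The values $n'<n$ are covered by the induction hypothesis. So take arguments with $N_{i,\theta',\epsilon}\models_{n-\epsilon}\theta'$. In case (i) their trees have no $\bot$ at depth less than $n-1$, so $T(\kappa\,\ul N)$ has none at depth less than $n$. Case (ii) is immediate. In case (iii) we show by induction on $f$ that, once $\ul N$ is substituted for the parameters,
\[
f_\mu\models_{n-\epsilon(\nu,\mu)}\theta(f,\mu).
\]
\begin{itemize}
\item For a parameter, this is the assumption on $\ul N$.
\item Let $f$ be a name $G'$. If $\epsilon(\nu,\mu)=1$, use the outer induction hypothesis for $n-1$. Otherwise $\mu$ lies strictly below $\nu$, with no $\kappa$-node before it on the path, so it has smaller delay than $\nu$. The delay of $\nu(G',\theta(f,\mu))$ is at most that of $\mu$, and the outer induction hypothesis applies again.
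\item For an application, use (\ref{eq:app}) together with $\epsilon(\nu,\mu')\leq\epsilon(\nu,\mu)+\epsilon(\mu,\mu')$.
\end{itemize}
Taking $f=e$ and $\mu=\nu^+$, where $\epsilon(\nu,\nu^+)=0$, completes the induction. Hence $\Main_{()}\models_n()$ for all $n$, which says that the new evidence is productive. \qed

\end{document}
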